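\documentclass[aps,pre,preprint]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Classical Models of the Mean Decay Law of Unstable Chaotic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean survival probability of a chaotic system with $M$ open channels is not exponential. We ask whether any classical mechanism can reproduce it: a stationary sequence of escape attempts, with arbitrary memory, in which an attempt at channel $c$ succeeds with probability equal to the transmission coefficient $T_c$. For the random matrix decay laws of orthogonal and unitary symmetry we construct such a model, exact for every $M$ and all $T_c$ up to $1/50$ of the Heisenberg time. No model works for all couplings at all times if $M\ge2$ in the unitary case, or if $M$ is large enough in the orthogonal case. In the unitary case, the Porter--Thomas statistics and the one-channel law force the classical two-channel tail to be exactly $3/4$ of the quantum one. If each channel may only be shut or perfectly open, a classical model does exist at all times. Finally, the mean decay of an $N\times N$ Haar unitary map is classical for all couplings and times if and only if $N\le2$.
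\end{abstract}
\maketitle

\section{Introduction}

The difference between quantum and classical escape from a chaotic region has been studied for a long time. The classical survival probability is usually identified with the exponential $e^{-\gamma_W\tau}$. Here $\tau$ is the time in units of the Heisenberg time, and the Weisskopf rate $\gamma_W=\sum_cT_c$ is the sum of the transmission coefficients. The mean quantum law is known from the random matrix approach \cite{VWZ,SS,FSS,FS}. For $M\gg1$ perfectly open channels it leaves the exponential at the time $\tau_q\sim M^{-1/2}$ \cite{Casati,SS,Frahm}. Semiclassical theory attributes the deviation to interference between trajectories \cite{Puhlmann,Waltner}.

A non-exponential law does not by itself require interference, because an ensemble of classical systems with different escape rates also produces one. Sokolov \cite{Sokolov} therefore asked whether the quantum law is an incoherent mixture of exponentials. For broken time-reversal symmetry and perfect coupling he found a positive distribution of decay rates after the Heisenberg time, and only a singular weight before it. His question is the starting point of this paper.

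As a test of classicality, a mixture of exponentials is both too narrow and too generous. It is too narrow because a classical trajectory may remember its earlier visits to the openings. It is too generous because the weight is chosen afresh for each set of couplings, whereas a classical particle moves in the same way, until it escapes, whatever the transparency of the barriers.

Can a single classical dynamics, with any memory, then reproduce the quantum law for all values of the transmission coefficients? If so, for how long? We show that for many channels the answer is a time of the order of the Heisenberg time, uniformly in $M$, and thus far beyond $\tau_q$. Without time-reversal symmetry the same holds for every $M\ge2$. The obstruction appears in the long-time tail, just where the weight of Ref.~\cite{Sokolov} is positive.

The question is close in spirit to that of Leggett and Garg \cite{LG}. Their inequalities can be violated by suitable measurements on a fixed Hamiltonian system \cite{KB}, and related conditions have been studied for chaotic dynamics \cite{RL}. Here the only datum is the survival probability, averaged over initial states and over the ensemble. Mathematically this is a realizability problem for point processes, similar to those posed for correlation functions in Ref.~\cite{KLS}. We know of no earlier treatment of it for chaotic decay.

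\section{Classical models of the decay law}

We describe the decay by the mean norm leakage $P(\tau;\mathbf T)$ \cite{SS}, where $\mathbf T=(T_1,\dots,T_M)\in[0,1]^M$. It is the decay function $K^{ba}(\tau)$ of Ref.~\cite{Sokolov} for two additional channels $a\ne b$ of vanishing transmission. In the limit of infinitely many levels it is given by (see Eqs.~(34.3.3) and (34.3.4) of Ref.~\cite{FS})
\begin{equation}\label{P}
P(\tau;\mathbf T)=\int d\mu\;V\,
\delta\Big(\tau-\lambda-\frac{\lambda_1+\lambda_2}2\Big)
\prod_{c=1}^M\frac{1-T_c\lambda}{\sqrt{(1+T_c\lambda_1)(1+T_c\lambda_2)}}\,,
\end{equation}
where $0<\lambda<1$, $\lambda_1,\lambda_2>0$ and
\begin{equation}\label{V}
V=\lambda(1-\lambda)+\tfrac12\lambda_1(1+\lambda_1)+\tfrac12\lambda_2(1+\lambda_2)\,.
\end{equation}
Without time-reversal symmetry (GUE) one puts $\lambda_2=\lambda_1$ and $d\mu=d\lambda\,d\lambda_1/(\lambda+\lambda_1)^2$. With this symmetry (GOE),
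\begin{equation}
d\mu=\frac{\lambda(1-\lambda)\,|\lambda_1-\lambda_2|\;d\lambda\,d\lambda_1\,d\lambda_2}
{4\prod_{i=1,2}\sqrt{\lambda_i(1+\lambda_i)}\,(\lambda+\lambda_i)^2}\,.
\end{equation}
We take these integrals as the definition of the GUE and GOE laws.

A \emph{classical model} is a jointly stationary family of point processes on the time axis, one for each channel. The points are the moments of escape attempts. Multiple points are allowed, and neither ergodicity nor independence of the channels is assumed. Given the attempts, each one at channel $c$ succeeds independently with probability $T_c$. If $n_c(\tau)$ is the number of attempts at channel $c$ during $(0,\tau]$, the survival probability is
\begin{equation}\label{Pcl}
P_{cl}(\tau;\mathbf T)=\Big\langle\prod_{c=1}^M(1-T_c)^{n_c(\tau)}\Big\rangle,\qquad 0^0=1\,.
\end{equation}
Independent Poisson attempts of unit intensity give $e^{-\gamma_W\tau}$, and Poisson attempts with random intensities give mixtures of exponentials. Any ensemble of classical billiards with semitransparent windows, started in equilibrium, is also a model in this sense.

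Let $\tau_{cl}(M)$ be the supremum of the times $L$ for which some model satisfies $P_{cl}=P$ for all $\mathbf T\in[0,1]^M$ and all $\tau\le L$. Since a channel can be shut, $\tau_{cl}(M)$ does not increase with $M$.

\medskip
\noindent\textbf{Theorem.}
{\itshape
(i) For each of the GOE and GUE laws there is a classical model which reproduces it at all times and for every $M$, provided that each $T_c$ is $0$ or $1$.

(ii) For each of these laws there is a classical model which reproduces it for every $M$ and all $\mathbf T$ when $\tau\le1/50$.

(iii) For the GUE law with $M\ge2$, no classical model reproduces it for all $\mathbf T$ on any half-line of times. Moreover, $\tau_{cl}(2)<\infty$.

(iv) For the GOE law there is an $M_0$ with $\tau_{cl}(M_0)<\infty$.

(v) Let $U$ be Haar distributed on $U(N)$ and $D=\mathrm{diag}(\sqrt{1-T_1},\dots,\sqrt{1-T_N})$. A classical model which reproduces
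\begin{equation}\label{PN}
P^{(N)}(t;\mathbf T)=N^{-1}\big\langle\mathrm{Tr}\,(UD)^t(DU^\dagger)^t\big\rangle
\end{equation}
for all $\mathbf T\in[0,1]^N$ and all $t=1,2,\dots$ exists if and only if $N\le2$.
}
\medskip

Thus $1/50\le\tau_{cl}(M)\le C$, with a constant $C$ independent of $M$, for $M\ge2$ (GUE) and for $M\ge M_0$ (GOE).

We will use the following standard compactness property \cite{Kallenberg}. A sequence of classical models with bounded intensities has a subsequence which converges in distribution to a classical model. The counts in any finite collection of fixed intervals then converge jointly in distribution, because the stationary limit almost surely has no point at a given endpoint.

\section{The decay law as a positive mixture}

\subsection{General consideration}

We first remove the time from the measure in Eq.~(\ref{P}). Introduce a variable $z>0$ and positive parameters $r=(r_0,r_1,r_2)$ by
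\begin{equation}\label{vars}
\lambda=\frac{r_0z}{1+r_0z}\,,\qquad
\lambda_i=\frac{r_iz}{1-r_iz}\,,\qquad r_0+\frac{r_1+r_2}2=1\,,
\end{equation}
and define the power series with positive coefficients
\begin{equation}\label{H}
H(z)=\frac{1+r_0z}{\sqrt{(1-r_1z)(1-r_2z)}}=\sum_{n\ge0}h_nz^n\,.
\end{equation}
At fixed $r$,
\begin{equation}\label{tz}
\tau=\lambda+\frac{\lambda_1+\lambda_2}2=\frac{zH'(z)}{H(z)}\,,\qquad z\frac{d\tau}{dz}=V\,.
\end{equation}
Hence $\tau$ increases from $0$ to $\infty$ as $z$ increases from $0$ to $1/\max(r_1,r_2)$, and we may regard $z$ as a function of $\tau$. The factor of one channel in Eq.~(\ref{P}) becomes
\begin{equation}\label{q}
\frac{H((1-T)z)}{H(z)}=\sum_{n\ge0}q_n(\tau)(1-T)^n\,,\qquad q_n(\tau)=\frac{h_nz^n}{H(z)}\,.
\end{equation}
By Eq.~(\ref{tz}), the probability distribution $q_n(\tau)$ has mean $\tau$ and variance $V$.

In the variables $x_i=r_iz$, $i=0,1,2$, all factors $1+x_0$ and $1-x_{1,2}$ cancel from the measure:
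\begin{equation}
d\mu^{(GUE)}=\frac{dx_0\,dx_1}{(x_0+x_1)^2}\,,\qquad
d\mu^{(GOE)}=\frac{x_0|x_1-x_2|\,dx_0\,dx_1\,dx_2}{4\sqrt{x_1x_2}\,(x_0+x_1)^2(x_0+x_2)^2}\,.
\end{equation}
Both expressions are scale invariant, so that $d\mu=W(dr)\,dz/z$. In the GUE case $r_1=r_2=1-r_0$, and $r_0$ is uniform on $(0,1)$. In the GOE case the substitution $r_i=r_0\tan^2\phi_i$ gives
\begin{equation}\label{W}
W(dr)=|\sin^2\phi_1-\sin^2\phi_2|\,d\phi_1\,d\phi_2\,,\qquad0<\phi_1,\phi_2<\pi/2\,,
\end{equation}
which also has total mass one. Since $V\,dz/z=d\tau$, the $\delta$-function can be integrated out:
\begin{equation}\label{mix}
P(\tau;\mathbf T)=\int W(dr)\prod_{c=1}^M\sum_{n\ge0}q_n(\tau)(1-T_c)^n\,.
\end{equation}
The weight $W$ is positive and depends neither on the time nor on the channels.

Equation (\ref{Pcl}) is the generating function of the counts. A model therefore reproduces $P(\tau;\mathbf T)$ at a given $\tau>0$ for all $\mathbf T$ if and only if
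\begin{equation}\label{counts}
\Pr\{n_1(\tau)=k_1,\dots,n_M(\tau)=k_M\}=\int W(dr)\prod_cq_{k_c}(\tau)\,.
\end{equation}
In particular, every channel of such a model has unit intensity. To construct a model it suffices to construct one point process for each $r$. We then draw $r$ from $W$ and give the channels independent copies of that process.

\subsection{Perfect coupling}

When each $T_c$ is $0$ or $1$, only the probability $v(\tau)=q_0(\tau)=1/H(z)$ of no attempt matters. It decreases from $1$ to $0$, and we claim that it is convex. Put $\sigma=zH''/H'$ and denote derivatives in $\tau$ by dots. Equation (\ref{tz}) gives
\begin{equation}\label{vdot}
-\dot v=\frac{\tau}{HV}\,,\qquad\frac{HV}\tau=H(1+\sigma)-zH'\,,\qquad
\frac d{dz}\,\frac{HV}\tau=H\,\frac{d\sigma}{dz}\,.
\end{equation}
The last expression is non-negative, since $z\,d\sigma/dz$ is the variance of the distribution proportional to $nh_nz^n$.

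Thus $-\dot v$ decreases from $1$ to $0$ and has unit integral. Take the stationary renewal process whose gaps exceed $\tau$ with probability $-\dot v(\tau)$. It has no point in an interval of length $\tau$ with probability $-\int_\tau^\infty\dot v=v(\tau)$. This proves (i).

In the GUE case the model is elementary, because Eq.~(\ref{tz}) reads $\tau=(1-v)\,[r_0+(1-r_0)/v]$. The time at which $v$ reaches a level $x$ is therefore uniform on $[1-x,(1-x)/x]$. Writing $P_M$ for the law with $M$ perfect channels, we obtain
\begin{equation}
-\dot P_M=M\int_{(1-\tau)_+}^{1/(1+\tau)}\frac{x^M\,dx}{(1-x)^2}\,,\qquad
\frac{\ddot P_M}{M^2}=\frac{(1+\tau)^{-M}-(1-\tau)_+^M}{M\tau^2}\,,
\end{equation}
where $x_+=\max(x,0)$. The last expression is the function $K_M(\tau)$ of Ref.~\cite{Sokolov}. Its regular and singular parts thus come together from one positive mixture.

\section{Short-time behavior}

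To prove (ii) we fix $r$, put $L=1/50$, and construct a stationary process whose count in an interval of length $\tau\le L$ has the distribution $q_n(\tau)$. The process will consist of isolated bursts of equally spaced attempts. Define
\begin{equation}
F_k(\tau)=\sum_n(n-k)_+\,q_n(\tau)\,.
\end{equation}
These functions determine the distribution, since $\sum_{n\ge k}q_n=F_{k-1}-F_k$. We have $F_0=\tau$, and $F_k(0)=\dot F_k(0)=0$ for $k\ge1$. For $k\ge1$ and $x>0$ let $g_k(x)=k\ddot F_k(kx)$ if $kx\le L$, and $g_k(x)=0$ otherwise. The construction rests on the inequality
\begin{equation}\label{half}
0\le2g_{k+1}(x)\le g_k(x)\,.
\end{equation}

\subsection{Proof of the inequality}

Let $m_i=(\lambda,\lambda_1/2,\lambda_2/2)$ and $y_i=(-\lambda,\lambda_1,\lambda_2)$. Then $\sum m_i=\tau$, $-\tau\le y_i\le2\tau$, and
\[
V=\sum m_i(1+y_i)\,,\qquad V\dot V=\sum m_i(1+y_i)(1+2y_i)\,.
\]
For $\tau\le L$ it follows that
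\begin{equation}\label{Vb}
1-\tau\le V/\tau\le1+2\tau\,,\qquad1-2\tau\le\dot V\le1+4\tau\,.
\end{equation}
Differentiating $\dot q_n=q_n(n-\tau)/V$ once more gives $\ddot q_n=q_nQ(n)/V^2$, where
\[
Q(n)=n(n-1)-(2\tau+\dot V-1)\,n+(\tau^2+\tau\dot V-V)\,.
\]
By Eq.~(\ref{Vb}), $0\le2\tau+\dot V-1\le6\tau$ and $-3\tau^2\le\tau^2+\tau\dot V-V\le6\tau^2$. Hence
\begin{equation}\label{Qb}
0.87\,n(n-1)\le Q(n)\le1.01\,n(n-1)\qquad(n\ge2,\ \tau\le L)\,.
\end{equation}
All terms of $\ddot F_k$ are therefore positive. Keeping only the first one,
\begin{equation}\label{low}
\ddot F_k(\tau)\ge\frac{0.87\,k(k+1)}{(1.04\,\tau)^2}\,q_{k+1}(\tau)\,.
\end{equation}
In particular, Eq.~(\ref{half}) holds when $(k+1)x>L$.

For an upper bound we use
\[
H(z)=\frac2\pi\int_0^{\pi/2}\frac{(1+r_0z)\,d\theta}{1-z(r_1\cos^2\theta+r_2\sin^2\theta)}\,.
\]
As $r_1,r_2\le2$, this shows that $h_{n+1}\le2h_n$ for $n\ge1$. Equation (\ref{vars}) gives $\tau\ge z/(1+z)$, so $z\le1/49$ when $\tau\le L$. Consequently $q_{n+1}\le\rho\,q_n$ for $n\ge1$, with $\rho=2/49$. For $k\ge1$,
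\[
\sum_{j\ge1}j\,\frac{(k+j+1)(k+j)}{(k+2)(k+1)}\,\rho^j
\le\sum_{j\ge1}\frac{j(j+1)(j+2)}6\,\rho^j=\frac\rho{(1-\rho)^4}<0.049\,.
\]
Together with Eq.~(\ref{Qb}) this yields, for $\tilde\tau\le L$,
\begin{equation}\label{up}
\ddot F_{k+1}(\tilde\tau)\le\frac{1.01\cdot0.049\,(k+1)(k+2)}{(0.98\,\tilde\tau)^2}\,q_{k+1}(\tilde\tau)\,.
\end{equation}

Now take $\tau=kx$ and $\tilde\tau=(k+1)x\le L$. Since $H$ increases and $d\ln z/d\ln\tau=\tau/V\le1/0.98$,
\[
\frac{q_{k+1}(\tilde\tau)}{q_{k+1}(\tau)}\le\Big(1+\frac1k\Big)^{(k+1)/0.98}\le4^{1/0.98}<4.2\,.
\]
Equations (\ref{low}) and (\ref{up}) then give
\[
\frac{g_{k+1}(x)}{g_k(x)}\le\frac{k+2}{k+1}\cdot\frac{1.01}{0.87}
\Big(\frac{1.04}{0.98}\Big)^2\cdot0.049\cdot4.2<0.41\,,
\]
which completes the proof of Eq.~(\ref{half}).

\subsection{The process of attempts}

By Eq.~(\ref{half}), the functions $\nu_m=g_m-2g_{m+1}+g_{m+2}$, $m\ge1$, are non-negative. They vanish when $mx>L$, and summation by parts gives
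\begin{equation}\label{parts}
\sum_{m\ge k}(m+1-k)\,\nu_m=g_k\,,\qquad\sum_{m\ge1}(m+1)\,\nu_m=2g_1-g_2\,.
\end{equation}
Assign the weight $\nu_m(x)\,dx$ to the burst $\{0,x,\dots,mx\}$, and the weight $\nu_0=1-\int(2g_1-g_2)\,dx$ to the single attempt $\{0\}$. The latter weight is positive. Indeed, $F_1=\tau-1+v$ and $v\ge1-\tau$, so Eqs.~(\ref{vdot}) and (\ref{Vb}) give
\[
\int g_1\,dx=\dot F_1(L)\le1-\frac{1-L}{1+2L}<\frac12\,.
\]
The weighted number of attempts equals one. The total weight $\Lambda$ of all bursts, single attempts included, therefore lies in $(0,1]$.

Take a lattice of spacing $1/\Lambda$ with a uniformly random phase. At each of its points start an independent burst, chosen according to the weights divided by $\Lambda$. This process is stationary and has unit intensity. Each burst has length at most $L$, so an interval of length $\tau\le L$ meets at most one of them.

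It follows that $(n(\tau)-k)_+$ is the number of runs of $k+1$ consecutive attempts of a burst that lie in the interval. A burst of $m+1\ge k+1$ attempts has $m+1-k$ such runs, each of length $kx$. By Eq.~(\ref{parts}), for $k\ge1$,
\[
\big\langle(n(\tau)-k)_+\big\rangle=\int g_k(x)\,(\tau-kx)_+\,dx
=\int_0^\tau\ddot F_k(s)\,(\tau-s)\,ds=F_k(\tau)\,.
\]
The count thus has the distribution $q_n(\tau)$, and (ii) is proved.

\section{Systems with no time-reversal symmetry}

\subsection{A constraint on classical decay}

In a model with finite intensities, the ergodic theorem defines the random attempt rates $\xi_c=\lim n_c(\tau)/\tau$. At a given rate $\xi$, the probability of no attempt during a time $\tau$ is at least $(1-\xi\tau)_+$, and periodic attempts attain this bound. The idea of the following lemma is that two channels which nearly attain it are nearly periodic, while two clocks with incommensurate periods cannot stay correlated.

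\medskip
\noindent\textbf{Lemma.}
{\itshape Consider a two-channel classical model with finite intensities. Let $(\xi_1,\xi_2)$ have a density $f$ on the positive quadrant which is continuous at the origin, with $f(0)>0$. Suppose that, for $c=1,2$ and integer $\tau\to\infty$,
\begin{equation}\label{hyp}
\Pr\{n_c(\tau)=0\}=\big\langle(1-\xi_c\tau)_+\big\rangle+o(\tau^{-2})\,.
\end{equation}
Then
\begin{equation}\label{quarter}
\lim_{\tau\to\infty}\tau^2\Pr\{n_1(\tau)=n_2(\tau)=0\}=f(0)/4\,.
\end{equation}
}

\noindent\emph{Proof.} By monotonicity it suffices to consider integer $\tau$. The pair $\xi=(\xi_1,\xi_2)$ is invariant under time shifts. Hence, for almost every $\xi$, the model conditioned on $\xi$ is stationary with intensities $\xi_1,\xi_2$. Let $v_c(\xi,t)$ and $v_{12}(\xi,t)$ be the conditional probabilities of no attempt during $(0,t]$ in channel $c$ and in both channels. Put
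\[
d_c(\xi,t)=v_c(\xi,t)-(1-\xi_ct)_+\ge0\,.
\]
After the substitution $\xi=x/\tau$, Eq.~(\ref{hyp}) says that for each $s>0$
\begin{equation}\label{defect}
\int d_c(x/\tau,\lfloor s\tau\rfloor)\,f(x/\tau)\,d^2x\to0\,.
\end{equation}
The quantity to be found is the limit of $\int v_{12}(x/\tau,\tau)f(x/\tau)\,d^2x$. Where $x_c\ge1$ we have $v_{12}\le v_c=d_c$. By Eq.~(\ref{defect}) with $s=1$, only the unit square contributes to the limit. On this square $f(x/\tau)\to f(0)>0$ uniformly.

Take any sequence of times tending to infinity. By Eq.~(\ref{defect}) and a diagonal argument, it has a subsequence $\tau_j$ such that
\[
v_c(x/\tau_j,\lfloor s\tau_j\rfloor)\to(1-x_cs)_+
\]
for almost every $x$ in the square, both $c$, and all rational $s>0$. Letting $s$ increase to $1/x_c$, and using monotonicity in time, we get $v_c(x/\tau_j,\tau_j/x_c)\to0$.

Fix such an $x$ with $x_1/x_2$ irrational. Condition on $\xi=x/\tau_j$ and measure time in units of $\tau_j$. The resulting models have the fixed intensities $x_1,x_2$, so the compactness property applies. In any of their limits, the count of channel $c$ in an interval of length $1/x_c$ is almost surely positive. Its mean is at most one, by Fatou's lemma, so it almost surely equals one. This holds simultaneously for all such intervals with rational left endpoint. The attempts in channel $c$ therefore form a lattice of spacing $1/x_c$.

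The two lattices are specified by phases $(\theta_1,\theta_2)$ modulo one. By stationarity their distribution is invariant under $(\theta_1,\theta_2)\mapsto(\theta_1+x_1t,\theta_2+x_2t)$ for every $t$. Since $x_1/x_2$ is irrational, all its nontrivial Fourier coefficients vanish. The phases are thus independent and uniform, and a unit interval is free of attempts with probability $(1-x_1)(1-x_2)$.

This value is the same for all limits, so $v_{12}(x/\tau_j,\tau_j)\to(1-x_1)(1-x_2)$ almost everywhere in the square. Bounded convergence gives the limit $f(0)/4$ along $\tau_j$. The original sequence was arbitrary, and the lemma follows.

\subsection{Long-time asymptotics}

For $\tau>1$ the GUE law (\ref{P}) reads
\begin{equation}\label{late}
P(\tau;\mathbf T)=\int_0^1d\lambda\,\frac{1+\tau-2\lambda}{\tau}\prod_c\frac{1-T_c\lambda}{1+T_c(\tau-\lambda)}\,.
\end{equation}
Suppose that a model reproduces it for all $\mathbf T$ at all large times, and shut all channels but two. The intensities equal one by Eq.~(\ref{counts}).

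First take weak coupling, $T_c=1-e^{-s_c/\tau}$, and let $\tau\to\infty$. Equations (\ref{Pcl}) and (\ref{late}) give
\[
\big\langle e^{-s_1\xi_1-s_2\xi_2}\big\rangle=\frac1{(1+s_1)(1+s_2)}\,.
\]
So the rates obey the Porter--Thomas law \cite{PT} of the unitary class, $f(\xi)=e^{-\xi_1-\xi_2}$.

Next open one channel perfectly and shut the other. With $u=1-\lambda$,
\begin{equation}
P_1(\tau)=\frac1\tau\int_0^1du\,u\Big(1-\frac{1-u}{\tau+u}\Big)
=\frac1{2\tau}-\frac1{6\tau^2}+O(\tau^{-3})\,.
\end{equation}
The classical lower bound $\langle(1-\xi_c\tau)_+\rangle=1-\tau(1-e^{-1/\tau})$ has the same two leading terms. Condition (\ref{hyp}) is satisfied, and the lemma fixes the classical tail for two perfect channels. It disagrees with the quantum one:
\begin{equation}\label{clash}
P_{cl}(\tau;1,1)\sim\frac1{4\tau^2}\,,\qquad
P_2(\tau)=\int_0^1du\,\frac{\tau-1+2u}{\tau}\,\frac{u^2}{(\tau+u)^2}\sim\frac1{3\tau^2}\,.
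\end{equation}
Hence no such model exists. If $\tau_{cl}(2)$ were infinite, compactness applied to models valid on longer and longer intervals would give one valid at all times. This proves (iii).

\subsection{Finite number of levels}

The same contradiction arises for finite matrices, where the integral (\ref{P}) is not needed. We use the standard expansion \cite{Macdonald}
\[
\Phi(U)=\mathrm{Tr}\,(UD)^t=\sum_{j=0}^{\min(t,N)-1}(-1)^j\chi_j(UD)\,.
\]
Here $\chi_j$ is the character of the hook partition $(t-j,1^j)$, of dimension
\begin{equation}\label{dim}
\chi_j(1)=\frac{(N+t-1-j)!}{t\,j!\,(t-1-j)!\,(N-1-j)!}\,.
\end{equation}
Let $\partial_\alpha$ be the derivative along $U\mapsto e^{i\epsilon X_\alpha}U$, where the $X_\alpha$ form an orthonormal basis of Hermitian matrices. Then
\[
\sum_\alpha|\partial_\alpha\Phi|^2=t^2\,\mathrm{Tr}\,(UD)^t(DU^\dagger)^t\,.
\]
The functions $\chi_j(UD)$ are eigenfunctions of $-\sum\partial_\alpha^2$ with the Casimir eigenvalues $t(N+t-1-2j)$. By the Schur relations they are orthogonal, with squared norms $\chi_j(D^2)/\chi_j(1)$. Integration by parts gives
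\begin{equation}\label{hooks}
P^{(N)}(t;\mathbf T)=\sum_{j=0}^{\min(t,N)-1}\frac{N+t-1-2j}{Nt}\,\frac{\chi_j(D^2)}{\chi_j(1)}\,.
\end{equation}

For $N=1$, one attempt per unit time is a model. For $N=2$, Eq.~(\ref{hooks}) requires that $n_1+n_2=t$, and that $n_1$ take each of the values $0$ and $t$ with probability $1/(2t)$ and each intermediate value with probability $1/t$. This is the distribution of $\lfloor t\eta+\theta\rfloor$ for independent $\eta,\theta$ uniform on $[0,1]$. A random rotation of the circle therefore provides a model. Its $k$th attempt is made at channel $1$ if $\lfloor k\eta+\theta\rfloor>\lfloor(k-1)\eta+\theta\rfloor$, and at channel $2$ otherwise. The attempts are placed on a unit lattice with an independent uniform phase.

Let $N\ge3$ and suppose that a model exists. Its intensities are finite, because Eq.~(\ref{hooks}) is a polynomial in $\mathbf T$. Take $D=e^{-S/2t}$ with $S=\mathrm{diag}(s_c)$, $s_c\ge0$. Almost surely $U$ has simple eigenvalues $e^{i\vartheta_k}$, with unit eigenvectors $\psi_k$. The eigenvalues of $UD$ are then
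\[
e^{i\vartheta_k}\big[1-\psi_k^\dagger S\psi_k/(2t)+O(t^{-2})\big]\,,
\]
and its eigenprojections tend to those of $U$. By bounded convergence $P^{(N)}\to\langle e^{-\psi^\dagger S\psi}\rangle$, where $\psi$ is uniform on the complex unit sphere. Thus the rates are distributed as the squared moduli of the components of $\psi$, and
\[
f(\xi_1,\xi_2)=f(0)\,(1-\xi_1-\xi_2)^{N-3}\quad(\xi_1+\xi_2<1)\,,\qquad f(0)=(N-1)(N-2)\,.
\]

When one or two channels are perfect and the rest are shut, $\chi_j(D^2)$ is the dimension (\ref{dim}) with $N$ lowered by one or two. With $m=N-1-j$ we find, as $t\to\infty$,
\begin{align}
P_1^{(N)}&=\sum_{m=0}^{N-1}\frac{t-N+1+2m}{Nt}\,\frac m{t+m}
=\frac{N-1}{2t}-\frac{f(0)}{6t^2}+O(t^{-3})\,,\label{N1}\\
P_2^{(N)}&=\sum_{m=0}^{N-1}\frac{t-N+1+2m}{Nt}\,\frac{m(m-1)}{(t+m)(t+m-1)}\sim\frac{f(0)}{3t^2}\,.\label{N2}
\end{align}
Averaging $(1-\xi t)_+$ with the marginal density $(N-1)(1-\xi)^{N-2}$ gives the same two terms as Eq.~(\ref{N1}). The lemma applies and contradicts Eq.~(\ref{N2}). This proves (v).

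\section{Systems with time-reversal symmetry}

In the orthogonal class the Porter--Thomas density is infinite at the origin, so the lemma does not apply. We use instead the distribution of the variance $V$ over the mixture (\ref{mix}). Order the parameters so that $\phi_1>\phi_2$, which doubles the density (\ref{W}). Equations (\ref{V}) and (\ref{tz}) give
\begin{equation}\label{Yt}
Y_\tau\equiv\frac{V-2\tau^2}{2\tau}=\frac12-2\lambda-\frac{\lambda_1}{2\tau}\,\lambda_2+\frac{\lambda^2}{2\tau}\,.
\end{equation}
As $\tau\to\infty$ at fixed $r$, the variable $z$ increases to $1/r_1$. The ratio $\lambda_1/2\tau\le1$ tends to one, while $\lambda$ and $\lambda_2$ increase to
\[
\lambda^*=\cos^2\phi_1\,,\qquad
\lambda_2^*=\frac{\cos^2\phi_1\sin^2\phi_2}{\sin^2\phi_1-\sin^2\phi_2}\,.
\]
These limits are integrable:
\begin{align*}
\int(2\lambda^*+\lambda_2^*)\,W(dr)
&=2\int_{\phi_2<\phi_1}\cos^2\phi_1\,(2\sin^2\phi_1-\sin^2\phi_2)\,d\phi_1\,d\phi_2\\
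&=\int_0^{\pi/2}\Big[\sin\phi\cos^3\phi-\frac\phi2(\cos2\phi+\cos4\phi)\Big]d\phi=\frac12\,.
\end{align*}
By dominated convergence,
\begin{equation}\label{Y}
Y_\tau\to Y=\tfrac12-2\lambda^*-\lambda_2^*\quad\text{in }L^1(W)\,,\qquad\int Y\,W(dr)=0\,.
\end{equation}
The variable $Y$ is at most $1/2$ and is unbounded below, so its distribution is not symmetric about zero. We show that a classical model would force it to be symmetric.

Suppose that $\tau_{cl}(M)=\infty$ for every $M$. Take an $M$-channel model valid for $\tau\le M$, permute its channels uniformly at random, and let $M\to\infty$. Compactness and a diagonal argument give a stationary model with infinitely many exchangeable channels, which satisfies Eq.~(\ref{counts}) for all $M$ and $\tau$.

For an integrable function $A_c$ of the attempts in channel $c$, the channel average
\[
\overline A=\lim_{M\to\infty}\frac1M\sum_{c\le M}A_c
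\]
exists almost surely and in $L^1$, by the law of large numbers for exchangeable sequences \cite{Kallenberg}. It satisfies $\langle|\overline A|\rangle\le\langle|A_1|\rangle$. According to Eq.~(\ref{counts}), $\overline{n(\tau)^2}$ is distributed as $\tau^2+V$, with $r$ drawn from $W$. In other words,
\begin{equation}\label{same}
\frac{\overline{n(\tau)^2}-3\tau^2}{2\tau}\quad\text{is distributed as}\quad Y_\tau\,.
\end{equation}
In particular, Eq.~(\ref{Y}) gives $\langle n_c(\tau)^2\rangle=3\tau^2+o(\tau)$.

From now on let $\tau$ be an integer. By the ergodic theorem, $n_c(\tau)/\tau\to\xi_c$ in $L^2$. Hence $\overline{n(\tau)^2}/\tau^2\to\overline{\xi^2}$ in $L^1$, and Eq.~(\ref{same}) shows that $\overline{\xi^2}=3$ almost surely. The fluctuation $Z_c(\tau)=n_c(\tau)-\xi_c\tau$ is orthogonal to the shift-invariant variable $\xi_c$. Therefore
\[
\langle Z_c(\tau)^2\rangle=\langle n_c(\tau)^2\rangle-3\tau^2=o(\tau)\,.
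\]
It follows that
\begin{equation}
X(\tau)\equiv\overline{\xi Z(\tau)}=\frac{\overline{n(\tau)^2}-3\tau^2}{2\tau}-\frac{\overline{Z(\tau)^2}}{2\tau}
\end{equation}
converges in distribution to $Y$.

On the other hand, counts are additive in time and the rates are shift invariant. Thus $X(k)-X(j)$ is distributed as $X(k-j)$ for $k\ge j$. For real $s$ put $\varphi_k=\langle e^{isX(k)}\rangle$ and $\varphi_{-k}=\varphi_k^*$, $k\ge0$. Then
\[
\varphi_{k-j}=\big\langle e^{isX(k)}e^{-isX(j)}\big\rangle\,,
\]
so the sequence $\varphi_k$ is positive definite. By Herglotz's theorem it consists of the Fourier coefficients of a positive measure on the circle. The means $J^{-1}\sum_{k=1}^J\varphi_k$ tend to the mass of this measure at zero, which is a real number. They also tend to $\int e^{isY}W(dr)$.

The characteristic function of $Y$ is therefore real, and $Y$ is symmetric about zero. This contradiction proves (iv).

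\section{Conclusions}

The departure of the mean decay law from the Weisskopf exponential does not mark the end of a classical description. In both symmetry classes one stationary process of escape attempts reproduces the survival probability exactly, for any number of channels and any couplings, during a fixed fraction of the Heisenberg time. If the channels can only be shut or perfectly open, another process does so at all times. These are imitations of the total survival probability, and we do not claim that they describe the actual classical limit.

With adjustable barriers the imitation must fail after a time bounded uniformly in $M$, for $M\ge2$ in the unitary class and for sufficiently many channels in the orthogonal class. In the unitary class the conflict is between the two limits considered in Ref.~\cite{Sokolov}, namely the $\chi^2$ statistics of isolated resonances and the power tails at perfect coupling. It shows up as the factor $4/3$ in Eq.~(\ref{clash}), and it is already present for a Haar unitary map with three levels.

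The constant $1/50$ has not been optimized. Our upper bounds on $\tau_{cl}$ and the number $M_0$ come from compactness and are not explicit. Whether a classical model exists for all couplings and all times remains open for one GUE channel, and for a small number of GOE channels.

\end{document}
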